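\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\rN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Selecting Among Many Principal Components:\\ Lower Bounds and the Exact
Asymptotic Minimax Risk for a Geometric Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how much can be gained in principal components regression by
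knowing that only $s$ of the $k$ leading population components are relevant,
when the components must be estimated. The setting is a spiked model with normal
data, one response, and known noise variances. For geometrically spaced spikes
in a bounded range, we find the asymptotic minimax prediction risk in closed
form, including the constant, for every $s$. The result assumes a weak signal, a
number of predictors that is small compared with the sample size $n$, and
$k^2/(n\log n)\to\infty$. Under these conditions sparsity is asymptotically
worthless once $sk/n\to\infty$: the minimax risk is then the same as if all $k$
components could be relevant. We also give a fixed-sample lower bound of the
same order for every bounded spectrum. The results limit what penalized versions
of targeted principal components regression can achieve. In addition, we show
the oracle property stated for that method cannot hold for any estimator when
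the coefficient is non-zero and there are more predictors than components.
\end{abstract}

\section{Introduction}

Principal components regression is useful when a response depends on $p$
predictors through a few population principal components. Which ones is seldom
known, and they need not be those with the largest variances
\citep{Jolliffe1982}. \citet{Ekvall2020} proposed targeted principal components
regression (TPCR), in which $k$ components and the regression are fit by one
joint likelihood. He states an oracle property, namely that the coefficient is
estimated asymptotically as well as if the components were known. He also
suggests, in closing, that one could take $k$ large and remove irrelevant
components with an $L_1$ penalty. With known components, $s$ of them relevant,
and $n$ observations, the attainable prediction risk is of order at most
$s\log(ek/s)/n$ \citep[e.g.][]{Verzelen2012}, compared with $k/n$ for least
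squares. We ask how much of that gain survives when the components are unknown.

To make the question precise, suppose $(Y_i,X_i)\in\R\times\R^p$,
$i=1,\dots,n$, are independent and
\begin{equation}\label{eq:model}
 X_i\sim\rN(0,\Sigma),\quad Y_i\mid X_i\sim\rN(\beta^\tsp X_i,1),\quad
 \Sigma=U\Lambda U^\tsp,\quad \beta=U\gamma .
\end{equation}
Here $U=[u_1,\dots,u_p]$ is orthogonal,
$\Lambda=\diag(\lambda_1,\dots,\lambda_p)$ with
$\lambda_1\geq\dots\geq\lambda_k>1$, and $\lambda_j=1$ and $\gamma_j=0$ for
$j>k$. This is the TPCR model with normal data, one response, and both noise
variances equal to one. Let $\alpha=\Lambda^{1/2}\gamma$ be the vector of
standardized coefficients, so that $\Vert\alpha\Vert^2$ is the signal-to-noise
ratio. With $\Vert v\Vert_\Sigma^2=v^\tsp\Sigma v$, the minimax excess
prediction risk is
\[
 M(s,\rho)=\inf_{\hat\beta}\ \sup_{U}\
 \sup_{\Vert\alpha\Vert_0\leq s,\ \Vert\alpha\Vert\leq\rho}
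 \E\Vert\hat\beta-\beta\Vert_\Sigma^2,\qquad 1\leq s\leq k,\quad\rho>0,
\]
where $\Vert\alpha\Vert_0$ counts non-zero elements. Estimators may depend on
$\Lambda$, $s$, and $\rho$, but not on $U$.

Suppose the spikes lie in a bounded range away from one and are evenly spaced
on the logarithmic scale, $\lambda_j/\lambda_{j+1}=e^g$ with $g$ of order $1/k$.
Our main result is that, if $p/n\to0$, $k^2/(n\log n)\to\infty$, and
$p\rho/k\to0$, then
\begin{equation}\label{eq:main}
 M(s,\rho)\sim M_*:=\frac{\rho^2}{\sqrt{1+2A\coth t+A^2}},\qquad
 A=\frac{n\rho^2}{k},\qquad t=\frac{2\pi^2s}{nkg^2},
\end{equation}
where $\sim$ means the ratio tends to one. Sparsity enters only through $t$,
which is of order $sk/n$. As $t\to\infty$ the formula becomes $\rho^2/(1+A)$,
the value of \citet{Pinsker1980} for a $k$-dimensional ball with no sparsity.

The reason is that sample eigenvectors mix neighboring population eigenvectors.
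On the logarithmic scale, each $u_j$ is spread over the sample components with a
Cauchy profile of width
\[
 \delta=\pi/(ng),
\]
which covers on the order of $k^2/n$ of them. Hence about $n/k$ well placed
relevant components are enough to put signal in all $k$ sample components. A
targeted method might hope to undo the mixing by using the response. Our lower
bound shows that, in the worst case, it cannot improve asymptotically on
shrinking blocks of sample components.

Cauchy profiles for eigenvector overlaps are known in random matrix theory
\citep{Ledoit2011,Allez2014}. Among statistical results, the closest are those
of \citet{Silin2020} and \citet{Wahl2020,Wahl2021}. The former threshold the
coefficients of the sample components and prove minimax optimality for fixed
designs, where the basis is observed. The latter gives lower bounds for
estimating principal subspaces, and we adapt his equivariant Cram\'er--Rao
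argument in Theorem \ref{thm:fixed}. That argument does not give the constant in
\eqref{eq:main} when coefficients are of order $\delta$, where we use a
different one. For $p$ proportional to $n$, exact risks are available for
principal components regression \citep{Green2024}, and \citet{Lu2026} construct
an estimator that matches the best fixed spectral filter under regularity
conditions. \citet{Dicker2016} finds the exact minimax risk over spheres for
isotropic predictors. We know of no earlier exact minimax constant for sparsity
in an estimated eigenbasis.

\section{Minimax risk}
\subsection{Fixed-sample bounds}

This section gives lower bounds that need no assumptions on the spacing of the
eigenvalues. All proofs are in Appendix \ref{app:techn}. The first result
applies even to estimators that know $\alpha$.

\begin{theorem}\label{thm:fixed}
Fix $\alpha\neq0$ and let $J=\{i:\alpha_i\neq0\}$. For $i\in J$ and
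$j\in\{1,\dots,p\}\setminus J$, let $w_{ij}\geq0$ be any numbers with
$w_{ij}(\lambda_i/\lambda_j-1)^2\leq1$, and set
\[
 q_j=\sum_{i\in J}\alpha_i^2w_{ij},\qquad
 T=\max_{i\in J}\frac1n\sum_{j\notin J}\frac{w_{ij}}{1+q_j}.
\]
If $U$ is uniformly distributed on the orthogonal group, then every estimator
satisfies
\[
 \E\Vert\hat\beta-\beta\Vert_\Sigma^2\geq
 \frac{1}{n(1+T)}\sum_{j\notin J}\frac{q_j}{1+q_j}.
\]
\end{theorem}

The sum is over the irrelevant components. When $T$ is small, each one whose
variance is within relative distance $|\alpha_i|$ of a relevant $\lambda_i$
costs a constant fraction of a degree of freedom. Such neighbors cannot be
avoided when many eigenvalues share a bounded range.

\begin{corollary}\label{cor:any}
If $\lambda_1\leq\kappa$ and $\rho\leq1$, then for a $c>0$ depending only on
$\kappa$,
\[
 M(s,\rho)\geq c\min\left\{\rho^2,\ \frac kn,\ \frac{k\rho\sqrt s}{n}\right\}
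 \quad\text{and}\quad
 M(s,\rho)\geq c\rho^2\min\left\{1,\ \frac{p-1}{n}\right\}.
\]
\end{corollary}

The cost of not knowing $U$ is present also when $p$ is fixed.

\begin{proposition}\label{prop:oracle}
Fix $p>k$, $\Lambda$, and $\alpha\neq0$. There is no sequence of estimators such
that, for every $U$, $\hat\beta\to\beta$ and $\sqrt n\,u_p^\tsp\hat\beta\to0$ in
probability.
\end{proposition}

Corollary 2.1 in the arXiv version of \citet{Ekvall2020} gives
$\sqrt n(\hat\beta-\beta)$ a limit distribution concentrated on the span of
$u_1,\dots,u_k$. By Proposition \ref{prop:oracle}, that statement is incorrect.
The discrepancy arises in the proof of his Theorem 2.6. With $Q$ the projection
onto the orthogonal complement of that span, the proof uses $QC=0$ for tangent
directions $C$ of the low-rank part of $\Sigma$, whereas only $QCQ=0$ holds. A
similar cost of estimating the subspace is well known for predictor envelopes
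\citep{Cook2013}.

\subsection{Asymptotic minimax risk}

We now let $p$, $k$, $s$, $\rho$, and $\Lambda$ depend on $n$, and suppress this
in the notation.

\begin{theorem}\label{thm:main}
Suppose (i) $\lambda_j=\lambda_1e^{-(j-1)g}$ for $j\leq k$, where
$\lambda_1\leq\kappa$, $\lambda_k\geq1+1/\kappa$, and $kg\geq1/\kappa$ for a
$\kappa$ not depending on $n$; (ii) $p/n\to0$ and $k^2/(n\log n)\to\infty$; and
(iii) $p\rho/k\to0$. Then, for any $1\leq s\leq k$, $M(s,\rho)\sim M_*$, with
$M_*$ defined in \eqref{eq:main}.
\end{theorem}

The first bound in Corollary \ref{cor:any} is of the same order as $M_*$. Thus,
no other bounded spectrum lowers the risk by more than a constant factor. The
next result gives three consequences of the formula.

\begin{corollary}\label{cor:main}
Under the conditions of Theorem \ref{thm:main}:
\begin{itemize}
\item[(a)] if $sk/n\to\infty$, then $M(s,\rho)\sim M(k,\rho)\sim\rho^2/(1+A)$;
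\item[(b)] $M(s,\rho)=o(\rho^2)$ if and only if
$\rho^2/\min\{k/n,\,sk^2/n^2\}\to\infty$;
\item[(c)] $M(1,\rho)\sim\rho^2\delta/\sqrt{\rho^2+\delta^2}$, and the same holds
for the minimax risk over all $U$ and the $L_1$ ball
$\Vert\alpha\Vert_1\leq\rho$.
\end{itemize}
\end{corollary}

For an example, take $k=n^{3/4}$, $p=2k$, $s=n^{1/3}$, and $\rho^2=n^{-1/4}$.
With known components the risk can be made $O(n^{-2/3}\log n)$. With unknown
components the minimax risk is asymptotic to $n^{-1/4}/2$, as it is for $s=k$.

When $p=O(k)$, condition (iii) says only that $\rho\to0$. Neither it nor the
condition on $k$ can be dropped. To see this, take $s=1$ and $\rho\leq1$, so
that $M_*\leq\rho\delta$. If $p\rho/k\to\infty$, the second bound in Corollary
\ref{cor:any} is of larger order than $M_*$. If $k\to\infty$ with
$k^2=o(n\log k)$ and $\rho^2=(\log k)/n$, then $M_*=o(\rho^2)$, while Fano's
inequality gives a risk of order $\rho^2$ even for known $U$.

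The proof of Theorem \ref{thm:main} reduces the risk to the integral
\begin{equation}\label{eq:integral}
 \mathcal I(\alpha)=\frac1{ng}\int_{\log\lambda_k}^{\log\lambda_1}
 \frac{q(x)}{1+q(x)}\dd x,\qquad
 q(x)=\sum_{j=1}^k\frac{\alpha_j^2}{(x-\log\lambda_j)^2+\delta^2}.
\end{equation}
One must then maximize over the sizes and positions of the $s$ non-zero
coefficients, which is not a concave problem. The following lemma solves its
periodic version: equal sizes and equal spacing are least favorable.

\begin{lemma}\label{lem:extremal}
Let $D,\delta,\rho>0$, $x_1,\dots,x_s\in\R$, and
$\sum_{j=1}^s\alpha_j^2\leq\rho^2$. Define $A=\pi\rho^2/(D\delta)$,
$t=2\pi s\delta/D$, and
$\bar q(x)=\sum_{j=1}^s\sum_{l\in\mathbb Z}\alpha_j^2/\{(x-x_j+lD)^2+\delta^2\}$.
Then
\[
 \frac1D\int_0^D\frac{\bar q(x)}{1+\bar q(x)}\dd x\leq
 \frac{A}{\sqrt{1+2A\coth t+A^2}},
\]
with equality if $x_j=jD/s$ and $\alpha_j^2=\rho^2/s$ for all $j$.
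\end{lemma}

For $D=kg$ and $\delta=\pi/(ng)$, these are the $A$ and $t$ in \eqref{eq:main}.
The proof uses the classical counting-function approach to Littlewood's
subordination principle \citep[see][]{Shapiro1987}. Here the counting function
is bounded from below, because the map involved has degree at most $s$.

\section{Implementation}

The upper bound comes from a variant of the penalized blockwise Stein rule of
\citet{Cavalier2001}. Let $X\in\R^{n\times p}$ and $Y\in\R^n$ hold the data, and
let $S=X^\tsp X/n$ have eigenvalues $\hat\lambda_1\geq\dots\geq\hat\lambda_p$
and eigenvectors $\hat u_1,\dots,\hat u_p$. Set
\[
 \varphi=\left(\frac{n\log n}{k^2}\right)^{1/5},\qquad L=\varphi^{-3}\log n,
 \qquad \tilde\theta_l=(n\hat\lambda_l)^{-1/2}\hat u_l^\tsp X^\tsp Y .
\]
Partition $\R$ into fixed intervals $B$ of length $\varphi k/n$. We write
$l\in B$ when $\log\hat\lambda_l\in B$, let $N_B$ be the number of such $l$, and
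let subscript $B$ select the corresponding elements of a vector. The estimator
is
\[
 \tilde\beta=\sum_Bc_B\sum_{l\in B}
 \frac{\tilde\theta_l\hat u_l}{(n\hat\lambda_l)^{1/2}},\qquad
 c_B=\left\{1-\frac{(1+\varphi)(N_B+L)}{\Vert\tilde\theta_B\Vert^2+L}\right\}_+ .
\]
It requires one spectral decomposition and does not use $s$, $\rho$, or the
values of the spikes.

\begin{theorem}\label{thm:upper}
Suppose conditions (i) and (ii) of Theorem \ref{thm:main} hold and fix
$\epsilon\in(0,1/2)$. There is a $C_\epsilon<\infty$ such that, for all large
$n$, all $U$, and all $\alpha$ with $\Vert\alpha\Vert\leq1$ that vanish outside
$\epsilon k\leq j\leq(1-\epsilon)k$,
\[
 \E\Vert\tilde\beta-\beta\Vert_\Sigma^2\leq(1+\epsilon)\mathcal I(\alpha)
 +C_\epsilon\Vert\alpha\Vert^2p/n+n^{-2}.
\]
\end{theorem}

The restriction to interior components is removed in the proof of Theorem
\ref{thm:main} by first appending simulated, irrelevant predictors whose
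variances extend the geometric sequence at both ends. That step uses $\Lambda$.

\section{Final remarks}

Our lower bounds apply to TPCR with any penalty and any rule for selecting
components. Under the conditions of Theorem \ref{thm:main}, sparsity can reduce
the limiting minimax risk only if $s$ is at most of order $n/k$. Even with one
relevant component, predicting almost all of the signal requires its
standardized coefficient to be large compared with $k/n$.

We have not determined whether $L_1$-penalized TPCR attains \eqref{eq:main}. The
exact result is also limited to normal data, known noise variances, weak
signals, and geometric spacing. For other spectra the width $\delta$ varies with
position, and we expect the least favorable coefficients to be unevenly spaced.

\appendix
\section{Technical details}\label{app:techn}

Throughout, $C$ denotes a constant depending only on $\kappa$, and $C_\epsilon$
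one that may also depend on $\epsilon$. Limits are taken as $n\to\infty$ with
$\epsilon$ fixed. The standard basis vectors are $e_j$. For $a,b\geq0$ let
\[
 F(a,b)=\frac{ab}{a+b}=\min_\phi\{(1-\phi)^2a+\phi^2b\},\qquad F(0,0)=0.
\]
This function is non-decreasing in each argument and homogeneous of degree one.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We may assume the risk is finite. Let $\hat\gamma=U^\tsp\hat\beta$, so the risk
is $\sum_j\lambda_j\E(\hat\gamma_j-\gamma_j)^2$. For a skew-symmetric $\xi$, let
$\mathcal L_\xi$ be the derivative of the log-likelihood along
$x\mapsto Ue^{x\xi}$ at $x=0$. The derivative of $\hat\gamma$ along this curve
is $-\xi\hat\gamma$. Invariance of the uniform distribution therefore gives
$\E(\hat\gamma\mathcal L_\xi)=\xi\E\hat\gamma$.

Fix $j\notin J$ and take $\xi=e_jv^\tsp-ve_j^\tsp$, where
$v_i=\lambda_i^{1/2}\alpha_iw_{ij}$ for $i\in J$ and $v_i=0$ otherwise. Adding
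the Fisher information in $X$ and that in $Y$ given $X$,
\[
 \E\mathcal L_\xi^2
 =n\sum_{i\in J}v_i^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}
 +n\lambda_j(v^\tsp\gamma)^2\leq n\lambda_jq_j(1+q_j).
\]
Define $d_i$, $i\in J$, by $\E\hat\gamma_i=\gamma_i(1-d_i)$. Then
$\E(\hat\gamma_j\mathcal L_\xi)=q_j-\sum_i\alpha_i^2w_{ij}d_i$. For any $c$,
expanding the non-negative quantity
$\lambda_j\E[\hat\gamma_j-c\mathcal L_\xi/\{n\lambda_j(1+q_j)\}]^2$ gives
\[
 \lambda_j\E\hat\gamma_j^2\geq
 \frac{(2c-c^2)q_j-2c\sum_i\alpha_i^2w_{ij}d_i}{n(1+q_j)}.
\]
Let $T_i=n^{-1}\sum_{j\notin J}w_{ij}/(1+q_j)$ and
$V=\sum_i\alpha_i^2T_i=n^{-1}\sum_{j\notin J}q_j/(1+q_j)$. Sum the last display
over $j\notin J$ and add the squared biases $\alpha_i^2d_i^2$, $i\in J$. The
risk is at least
\[
 (2c-c^2)V+\sum_{i\in J}\alpha_i^2(d_i^2-2cT_id_i)\geq\{2c-c^2(1+T)\}V.
\]
Take $c=1/(1+T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
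Let $r=\rho/\sqrt s$ and $m=\lfloor k\min\{r,1/(2s)\}\rfloor$, and suppose first
that $m\geq2$. The set $\{1,\dots,k\}$ contains $\lfloor k/m\rfloor\geq2s$
disjoint runs of $m$ consecutive indices. The ranges of $\log\lambda_j$ over
these runs sum to at most $\log\kappa$, so $s$ of the runs have range at most
$4(m/k)\log\kappa$. Within such a run, $|\lambda_i/\lambda_j-1|\leq C_0r$ with
$C_0=4\kappa^2$. In each of the $s$ runs pick one $i$, set $\alpha_i=r$, and set
$w_{ij}=(C_0r)^{-2}$ for the other $j$ in the run. Set all other coefficients
and weights to zero. Theorem \ref{thm:fixed} gives
$M(s,\rho)\geq\rho^2T/(1+T)$ with $T=(m-1)/\{nr^2(1+C_0^2)\}$. Since
$sm\geq(k/2)\min\{\rho\sqrt s,1/2\}$, the first bound follows.

If $m\leq1$, then $k\min\{\rho\sqrt s,1/2\}<2s$, so a bound of order
$\min\{\rho^2,s/n\}$ suffices. This follows from Assouad's lemma with $U$ fixed
and $\alpha_j=\pm\min\{r,n^{-1/2}\}$, $j\leq s$, because changing one sign gives
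Kullback--Leibler divergence at most $2$. For the second bound, apply Theorem
\ref{thm:fixed} with $\alpha=\rho e_1$ and $w_{1j}=\kappa^{-2}$ for $j\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
Suppose there is such a sequence. Both convergences then hold also for uniformly
distributed $U$. Pick $i$ with $\gamma_i\neq0$, and let
$\xi=e_pe_i^\tsp-e_ie_p^\tsp$. Let $f$ be smooth and compactly supported on
$\R^2$, with $f(0,\gamma_i)=0$ and $\partial_1f(0,\gamma_i)=1$. Evaluating $f$
and its derivatives at $(\sqrt n\hat\gamma_p,\hat\gamma_i)$, the invariance used
for Theorem \ref{thm:fixed} gives
\[
 n^{-1/2}\E(f\mathcal L_\xi)
 =\E(\hat\gamma_i\partial_1f-n^{-1/2}\hat\gamma_p\partial_2f).
\]
The left side tends to zero since $\E f^2\to0$ and $\E\mathcal L_\xi^2=O(n)$.
The right side tends to $\gamma_i$ by bounded convergence, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:extremal}]
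By monotonicity we may assume $\sum_j\alpha_j^2=\rho^2$. Let
$w=e^{2\pi\ii(x+\ii\delta)/D}$, which traverses the circle of radius
$\varrho=e^{-t/s}$, and let $\langle\cdot\rangle$ denote the mean over that
circle. By Poisson summation,
\begin{equation}\label{eq:poisson}
 \sum_{l\in\mathbb Z}\frac1{(x+lD)^2+\delta^2}
 =\frac{\pi}{D\delta}\re\frac{1+w}{1-w}.
\end{equation}
Hence $\bar q(x)=A\re H(w)$, where
$H(w)=\rho^{-2}\sum_j\alpha_j^2(\zeta_j+w)/(\zeta_j-w)$ and
$\zeta_j=e^{2\pi\ii x_j/D}$. The rational function $\Pi=(H-1)/(H+1)$ maps the
unit disc into itself, has modulus one on the unit circle, and vanishes at zero.
It is therefore a Blaschke product, of degree $s'\leq s$.

For $0<|c|<1$, $(\Pi-c)/(1-\bar c\Pi)$ is a Blaschke product of degree $s'$ with
value $-c$ at zero. Its zeros $w_1,\dots,w_{s'}$ thus satisfy
$\prod_j|w_j|=|c|$. They are also the zeros of $\Pi-c$ in the disc, so Jensen's
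formula gives
\begin{equation}\label{eq:jensen}
 \langle\log|\Pi(w)-c|\rangle=\sum_{j=1}^{s'}\log\max\{\varrho,|w_j|\}
 \geq\log\max\{\varrho^s,|c|\}=\langle\log|w^s-c|\rangle .
\end{equation}

Let $\Phi(z)=F[A\re\{(1+z)/(1-z)\},1]$, so the mean to be bounded is
$\langle\Phi(\Pi(w))\rangle$. As a smooth concave function of a harmonic
function, $\Phi$ has Laplacian $\Delta\Phi\leq0$. Take an open disc
$\mathbb D'$, centered at zero and of radius less than one, containing the
images of $\{|w|\leq\varrho\}$ under $\Pi$ and $w\mapsto w^s$. On $\mathbb D'$,
$\Phi(z)$ is a harmonic function plus the area integral
$(2\pi)^{-1}\int_{\mathbb D'}\log|z-c|\,\Delta\Phi(c)\dd c$. The harmonic part
has the same mean under both maps, since both fix zero. Thus \eqref{eq:jensen}
gives
\[
 \langle\Phi(\Pi(w))\rangle\leq\langle\Phi(w^s)\rangle
 =\frac1{2\pi}\int_0^{2\pi}\frac{A\sinh t\dd\psi}{A\sinh t+\cosh t-\cos\psi}
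 =\frac{A\sinh t}{\sqrt{(A\sinh t+\cosh t)^2-1}},
\]
which is the stated bound. For equal sizes and spacing, \eqref{eq:poisson} with
period $D/s$ gives $\bar q=A\re\{(1+w^s)/(1-w^s)\}$, so equality holds.
\end{proof}

From here on, conditions (i) and (ii) of Theorem \ref{thm:main} are in force.
They imply that $\delta$ is of order $k/n$, that $\delta\to0$, that
$n\delta^2\to\infty$, and that $g/\delta\to0$. Let $x_j=\log\lambda_j$ and
$I_\epsilon=[x_k+\epsilon,x_1-\epsilon]$. Changing the sign of a column of $XU$
does not change its distribution, so for functions $f$ of $S$,
\begin{equation}\label{eq:sign}
 \E\,u_i^\tsp f(S)u_j=0,\qquad i\neq j.
\end{equation}
We smooth on the logarithmic scale with the kernel
\[
 K_\eta(x)=\frac{\sin\eta}{2\pi(\cosh x-\cos\eta)}
 =\frac{\sin\eta}{4\pi\{\sinh^2(x/2)+\sin^2(\eta/2)\}},\qquad0<\eta\leq\pi/2 .
\]
It has integral $1-\eta/\pi$, and
$\im\{z/(\lambda-z)\}=\pi K_\eta(\log\lambda-y)$ for $z=e^{y+\ii\eta}$ and
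$\lambda>0$. Differentiation gives
\begin{equation}\label{eq:harnack}
 |\partial_x\log K_\eta(x)|\leq1/\sin\eta,\qquad
 |\partial_\eta\log K_\eta(x)|\leq1/\sin\eta .
\end{equation}
The next lemma establishes the Cauchy profile in the form we need. Its proof
uses the standard Schur complement method \citep[see][]{Bai2010}.

\begin{lemma}\label{lem:local}
There are deterministic functions $h=h_n$ such that the following hold for every
$\epsilon\in(0,1)$, uniformly in $y\in I_\epsilon$,
$\epsilon\delta\leq\eta\leq\delta/\epsilon$, and non-zero $b\in\R^p$:
$h(y)=y+o(1)$, $h'(y)=1+o(1)$,
\[
 \E\left|\frac{b^\tsp K_\eta(\log S-y)b}
 {\sum_j(u_j^\tsp b)^2K_{\delta+\eta}\{x_j-h(y)\}}-1\right|\to0,
 \quad\text{and}\quad
 \E\left|g\tr K_\eta(\log S-y)-1\right|\to0 .
\]
\end{lemma}

\begin{proof}
We may take $U=I_p$, so the columns of $X$ are $\lambda_j^{1/2}\xi_j$ with
independent $\xi_j\sim\rN(0,I_n)$. Let $z=e^{y+\ii\eta}$ with $y\in I_\epsilon$
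and, for now, $\epsilon\delta\leq\eta\leq1$. Then $1\leq|z|\leq\kappa$,
$\im z\geq\eta/2$, and $n\eta^2\to\infty$. Define
\[
 G=(S-z)^{-1},\quad Q=-z(XX^\tsp/n-z)^{-1},\quad a=\frac{\E\tr Q}{n},\quad
 \nu=\frac{\E\tr(SGG^*)}{n}.
\]
Since $\tr Q=n-\tr(SG)=n-p-z\tr G$,
\begin{equation}\label{eq:ima}
 -\im a=\nu\im z=(\pi/n)\,\E\tr K_\eta(\log S-y).
\end{equation}
Considering eigenvalues above and below $1/2$ separately shows
\begin{equation}\label{eq:GG}
 GG^*\preceq2SGG^*+4I_p.
\end{equation}

We first derive estimates that hold uniformly over points where
$\nu\leq3/\epsilon$. At such points $\E\Vert G\Vert_F^2$ and
$\E\Vert Q\Vert_F^2$ are at most $C_\epsilon n$, and hence
$|a-1|\leq C_\epsilon\sqrt{p/n}\to0$. Let $Q_j$ be $Q$ computed without the
$j$th column of $X$, and let $a_j=\xi_j^\tsp Q_j\xi_j/n$. The Schur complement
formula says $G_{jj}=1/(\lambda_ja_j-z)$. The matrix $Q-Q_j$ has rank one and
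norm at most $C/\eta$, which bounds both its trace and its Frobenius norm. Given
$Q_j$, $a_j$ has mean $\tr Q_j/n$ and variance $2\Vert Q_j\Vert_F^2/n^2$. The
Gaussian Poincar\'e inequality gives
$\var(\tr G)\leq(4\kappa/n)\E\tr\{S(GG^*)^2\}\leq C_\epsilon/\eta^2$. Together
these show $\E|a_j-a|^2\leq C_\epsilon/n$.

Let $\bar G_j=1/(\lambda_ja-z)$. We have $|G_{jj}|\leq2/\eta$ and
\[
 G_{jj}-\bar G_j=-\lambda_j(a_j-a)\bar G_j^2
 +\lambda_j^2(a_j-a)^2\bar G_j^2G_{jj},
\]
so $\E|G_{jj}-\bar G_j|=o(\eta)|\bar G_j|^2$. Put $W=y+\ii\eta-\log a$, an
analytic function of $y+\ii\eta$, and write $W=W_1+\ii W_2$. Then
$W=y+\ii\eta+o(1)$ and, by \eqref{eq:ima}, $\eta\leq W_2\leq C_\epsilon\eta$.
Moreover,
\[
 \im(z\bar G_j)=\pi K_{W_2}(x_j-W_1)
 =\lambda_je^{W_1}|a|^2|\bar G_j|^2\sin W_2\geq\eta|\bar G_j|^2/C .
\]
Consequently, uniformly in $j\leq p$,
\begin{equation}\label{eq:diag}
 \E\{K_\eta(\log S-y)\}_{jj}=\{1+o(1)\}K_{W_2}(x_j-W_1).
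\end{equation}

Sum the kernels on the right over $j$. By unimodality, those with $j\leq k$
contribute at most $1/g+K_{W_2}(0)=\{1+o(1)\}/g$. The others contribute at most
$C_\epsilon p\eta$, because $W_1$ is bounded away from zero. By \eqref{eq:ima},
$\nu\leq3/\epsilon$ thus implies $\nu\leq2/\epsilon+o(1)$. Now $\nu$ is
continuous in $\eta$ and at most $Cp/n$ at $\eta=1$. It follows that, for large
$n$, $\nu\leq3/\epsilon$ on the whole range, so all the estimates above hold
there.

Next restrict to $\eta\leq\delta/\epsilon$. Then $W_2\to0$ and $g/W_2\to0$, so
the terms with $j\leq k$ form a Riemann sum equal to $\{1+o(1)\}/g$, and the
others sum to $o(1/g)$. Thus $g\E\tr K_\eta(\log S-y)\to1$, and
$W_2=\eta+\delta+o(\delta)$ by \eqref{eq:ima}. The same holds with $\epsilon/2$
in place of $\epsilon$. Applying the gradient estimate for harmonic functions to
$W_2-\eta-\delta$ on discs of radius $\epsilon\delta/2$ gives $W'=1+o(1)$.
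Define $h(y)$ as the value of $W_1$ at $\eta=\delta$. Then $h$ has the stated
properties and $W_1=h(y)+o(\delta)$. By \eqref{eq:sign}, \eqref{eq:harnack}, and
\eqref{eq:diag}, the first ratio in the lemma has expectation tending to one.

It remains to show that
$f=b^\tsp K_\eta(\log S-y)b=\pi^{-1}(\im z)\Vert S^{1/2}Gb\Vert^2$ concentrates.
Since $\pi f=\im(zb^\tsp Gb)$, the Poincar\'e inequality and \eqref{eq:GG} give
\[
 \var f\leq\frac Cn\E\left(\Vert S^{1/2}Gb\Vert^2\Vert Gb\Vert^2\right)
 \leq\frac{C}{n\eta^2}\E\{f(f+\eta\Vert b\Vert^2)\}.
\]
By \eqref{eq:sign} and \eqref{eq:diag}, $\eta\Vert b\Vert^2\leq C\E f$. Hence
$\var f=o(\E f^2)$, and $f/\E f\to1$ in mean square. Summing over
$b=e_1,\dots,e_p$ gives the claim for the trace.
\end{proof}

Below we use that the singular values of an $n\times p$ standard normal matrix,
$p\leq n$, all lie within $\sqrt p+x$ of $\sqrt n$ with probability at least
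$1-2e^{-x^2/2}$ \citep[Theorem II.13]{Davidson2001}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to prove, for every small $\epsilon$, the bound with factor
$(1+\epsilon)^3$ for $\alpha$ supported on $\{j:x_j\in I_{2\epsilon}\}$. Given
$X$, $\tilde\theta=\theta+\zeta$, where
$\theta_l=(n\hat\lambda_l)^{1/2}\hat u_l^\tsp\beta$ and $\zeta\sim\rN(0,I_p)$.
Also, $n\Vert\tilde\beta-\beta\Vert_S^2
=\sum_B\Vert c_B\tilde\theta_B-\theta_B\Vert^2$. Write $N_B^+=N_B+L$. Consider
the event that $\Sigma\preceq(1-\sqrt{p/n}-n^{-1/4})^{-2}S$ and, for every $B$,
\[
 \left|\Vert\zeta_B\Vert^2-N_B\right|\leq\varphi N_B^+/2,\qquad
 |\theta_B^\tsp\zeta_B|\leq\varphi\Vert\theta_B\Vert(N_B^+)^{1/2}/2 .
\]
By normal and chi-squared tail bounds, its complement has probability at most
$2e^{-\sqrt n/2}+4pe^{-\varphi^2L/C}$, which is smaller than any power of $n$.
The loss is always at most
$2\tr(\Sigma S^{-1})(\beta^\tsp S\beta+\Vert\zeta\Vert^2/n)$. This has
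polynomially bounded second moment, since the trace is a sum of $p$ variables
distributed as $n/\chi^2_{n-p+1}$. The complement thus contributes $o(n^{-2})$
to the risk.

On the event, $\Vert\tilde\theta_B\Vert^2+L$ lies between $1-\varphi$ and
$1+\varphi$ times $\Vert\theta_B\Vert^2+N_B^+$. With
$c_*=\Vert\theta_B\Vert^2/(\Vert\theta_B\Vert^2+N_B^+)$, this gives
$c_B\leq c_*$ and $1-c_B\leq(1-c_*)(1+\varphi)/(1-\varphi)$. Therefore
\[
 \Vert c_B\tilde\theta_B-\theta_B\Vert^2
 \leq(1+\varphi)\{(1-c_B)^2\Vert\theta_B\Vert^2+c_B^2N_B^+\}
 \leq\{1+o(1)\}F(\Vert\theta_B\Vert^2,N_B^+).
\]
Let $\phi:\R\to[0,1]$ be any deterministic function with a constant value
$\phi_B$ on each $B$. By \eqref{eq:sign}, the event contributes at most $1+o(1)$
times
\begin{equation}\label{eq:filter}
 \sum_j\gamma_j^2\E\,u_j^\tsp S\{1-\phi(\log S)\}^2u_j
 +\frac1n\E\tr\phi(\log S)^2+\frac Ln\sum_B\phi_B^2 .
\end{equation}
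We have $S\preceq(1+\epsilon)\lambda_jI_p+(S-\lambda_j)^2/(4\epsilon\lambda_j)$
and
\begin{equation}\label{eq:second}
 \E\Vert(S-\lambda_j)u_j\Vert^2=\lambda_j(\lambda_j+\tr\Sigma)/n\leq Cp/n .
\end{equation}
Hence $\gamma_j^2S$ may be replaced by $(1+\epsilon)\alpha_j^2$ in
\eqref{eq:filter}, at a total cost of $C_\epsilon\Vert\alpha\Vert^2p/n$.

Let $\eta=\epsilon\delta$, and let $f(y)=F[q\{h(y)\},1]$ on $I_\epsilon$ and
$f=0$ elsewhere. Take $\phi_B$ to be the value of the convolution $K_\eta*f$ at
the midpoint of $B$. The blocks have length $o(\eta)$, so Jensen's inequality
and \eqref{eq:harnack} give, pointwise,
\[
 \phi^2\leq\{1+o(1)\}K_\eta*f^2,\qquad
 (1-\phi)^2\leq\{1+o(1)\}K_\eta*(1-f)^2+\eta/\pi .
\]
By Lemma \ref{lem:local}, the second term of \eqref{eq:filter} is at most
$\{1+o(1)\}(ng)^{-1}\int f^2$. The third is $o\{(ng)^{-1}\int f^2\}$, because
$L$ divided by the block length is $\varphi k=o(1/g)$.

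For the first term, split the convolution integral according to whether
$y\in I_\epsilon$. If $x_j\in I_{2\epsilon}$, then \eqref{eq:second} and
Chebyshev's inequality give
\[
 \frac\eta\pi+\int_{y\notin I_\epsilon}\E\,u_j^\tsp K_\eta(\log S-y)u_j\dd y
 \leq C_\epsilon(\eta+p/n)\leq C_\epsilon p/n .
\]
For $y\in I_\epsilon$, Lemma \ref{lem:local} and the second expression for
$K_\eta$ give
\[
 \sum_j\alpha_j^2\E\,u_j^\tsp K_\eta(\log S-y)u_j
 \leq\{1+\epsilon+o(1)\}(\delta/\pi)\,q\{h(y)\}.
\]
Since $\delta/\pi=1/(ng)$, \eqref{eq:filter} is at most
\[
 \frac{(1+\epsilon)^2+o(1)}{ng}\int_{I_\epsilon}
 \left[\{1-f(y)\}^2q\{h(y)\}+f(y)^2\right]\dd y
 +C_\epsilon\Vert\alpha\Vert^2p/n .
\]
The integrand equals $F[q\{h(y)\},1]$. The change of variables $x=h(y)$
finishes the proof.
\end{proof}

Two more lemmas are needed for the lower bound. For an interval
$B=[y_B,y_B+\ell)$, let $N_B$ be as before and
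$\mu_B=\sum_{l\in B}(\hat u_l^\tsp\beta)^2$.

\begin{lemma}\label{lem:mass}
Let $\epsilon\in(0,1/4)$, $\ell=\epsilon\delta$, and
$d_B=\sum_j\gamma_j^2K_\delta\{x_j-h(y_B)\}$. Uniformly in $\gamma\neq0$ and
$B\subset I_\epsilon$,
\[
 \E\left|\frac{\mu_B}{\ell d_B}-1\right|+\E\left|\frac{gN_B}{\ell}-1\right|
 \leq C\epsilon+o(1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local} and \eqref{eq:harnack}, for $y$ in the closure of $B$
and $\epsilon^3\delta\leq\eta\leq\epsilon\delta$,
\begin{equation}\label{eq:smooth}
 \E|\beta^\tsp K_\eta(\log S-y)\beta-d_B|\leq\{C\epsilon+o(1)\}d_B .
\end{equation}
Integrating over $y\in B$ proves the claim for $\mu_B=\beta^\tsp1_B(\log S)\beta$
with the indicator $1_B$ replaced by $1_B*K_{\epsilon^3\delta}$. The error in
that replacement satisfies
\[
 |1_B-1_B*K_{\epsilon^3\delta}|(x)\leq C\epsilon\ell
 \{K_{\epsilon\ell}(x-y_B)+K_{\epsilon\ell}(x-y_B-\ell)+K_\ell(x-y_B)\}.
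\]
Indeed, the left side is at most $1$ within $\epsilon\ell$ of an endpoint, at
most $C\epsilon$ elsewhere on $|x-y_B|\leq2\ell$, and at most
$C\epsilon^2\ell K_\ell(x-y_B)$ beyond that. By \eqref{eq:smooth}, the error
contributes at most $C\epsilon\ell d_B$ in expectation. The argument for $N_B$
is the same, with the trace in place of the quadratic form and $1/g$ in place of
$d_B$.
\end{proof}

The next lemma shows that no estimator does much better than ideal block
shrinkage. Whereas Theorem \ref{thm:fixed} uses rotations in the population
eigenbasis, it uses rotations within blocks of sample eigenvectors.

\begin{lemma}\label{lem:block}
Let $U$ be uniformly distributed, and let $\gamma$ be independent of $U$ with
$\Vert\gamma\Vert\leq\rho$ and $\E\gamma\gamma^\tsp\preceq(\rho^2/k)I_p$. For any
disjoint intervals $B\subset[0,\log\kappa]$ of length $\ell$ and any estimator,
\[
 \E\Vert\hat\beta-\beta\Vert_\Sigma^2\geq
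 e^{-\ell}\sum_B\E F\{e^{y_B}\mu_B,(N_B-1)_+/n\}
 -C\rho^2\left(n\ell/k+\sqrt{p/n}\right).
\]
\end{lemma}

\begin{proof}
We may take $\hat\beta$ to be the Bayes estimator
$\E(\Sigma\mid X,Y)^{-1}\E(\Sigma\beta\mid X,Y)$, whose norm is at most
$\kappa\rho$. Since $\E\Vert S-\Sigma\Vert\leq C\sqrt{p/n}$, it suffices to
bound $\E\Vert\hat\beta-\beta\Vert_S^2$. Write $S=\hat U\hat\Lambda\hat U^\tsp$
and set
\[
 O=\hat U^\tsp U,\qquad b=O\gamma,\qquad \hat b=\hat U^\tsp\hat\beta,\qquad
 H=O\Lambda^{-1}O^\tsp .
\]
Then $\Vert\hat\beta-\beta\Vert_S^2\geq\sum_Be^{y_B}\Vert\hat b_B-b_B\Vert^2$ and
$\Vert b_B\Vert^2=\mu_B$. Given $X$, $O$ has density proportional to
$\exp\{-n\tr(\hat\Lambda H)/2\}$ with respect to the uniform distribution.

Let $\partial_{jl}$ denote differentiation at $x=0$ along
$\exp\{x(e_je_l^\tsp-e_le_j^\tsp)\}O$. Then
$\partial_{jl}b=b_le_j-b_je_l$, $\partial_{jl}H_{jl}=H_{ll}-H_{jj}$, and the
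derivative of the log density is
$Z_{jl}=-n(\hat\lambda_j-\hat\lambda_l)H_{jl}$. The matrix $Z$ is
skew-symmetric. With $\bar H_j=\E(H_{jj}\mid X)\in[0,1]$, integration by parts
gives
\[
 \E(Z_{jl}^2\mid X)=-\E(\partial_{jl}Z_{jl}\mid X)
 =n(\hat\lambda_j-\hat\lambda_l)(\bar H_l-\bar H_j).
\]
The left side is non-negative and the $\hat\lambda_j$ are almost surely
distinct, so $\bar H_j$ is monotone in $j$. Its ranges over the blocks therefore
sum to at most one. From now on consider only blocks with
$N_B^-:=N_B-1\geq1$, and let $Z_B$ be the principal submatrix of $Z$ for $B$.
Within a block $|\hat\lambda_j-\hat\lambda_l|\leq\kappa\ell$. As $\gamma$ is
independent of $(X,O)$,
\begin{equation}\label{eq:score}
 \E\sum_B\frac{\Vert Z_Bb_B\Vert^2}{(N_B^-)^2}
 \leq\frac{\rho^2}k\,\E\sum_B\frac{\Vert Z_B\Vert_F^2}{(N_B^-)^2}
 \leq\frac{2\kappa n\ell\rho^2}{k}.
\end{equation}

Now condition on $(X,Y,\gamma)$. The derivative of the conditional log density
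of $O$ is $Z_{jl}+\zeta_jb_l-\zeta_lb_j$, where
$\zeta=\hat U^\tsp X^\tsp(Y-X\beta)$. Fix $B$ and let
$c=1/(N_B^-+ne^{y_B+\ell}\mu_B)$. For $j,l\in B$ we have
$\partial_{jl}\mu_B=0$, and hence $\partial_{jl}(cb_l)=-cb_j$ if $l\neq j$.
Integrate this by parts and sum over $l\in B\setminus\{j\}$. The result is that
\[
 \psi=c\{N_B^-b_B-Z_Bb_B-(\mu_BI-b_Bb_B^\tsp)\zeta_B\}
\]
satisfies $\E(\psi\mid X,Y,\gamma)=0$. In particular
$\E(\hat b_B^\tsp\psi\mid X)=0$.

Given $(X,O,\gamma)$, $\zeta\sim\rN(0,n\hat\Lambda)$. Since
$b_B^\tsp Z_Bb_B=0$, we get $b_B^\tsp\psi=cN_B^-\mu_B$ and
\[
 \E(\Vert\psi\Vert^2\mid X,O,\gamma)
 \leq c^2\{(N_B^-)^2\mu_B+\Vert Z_Bb_B\Vert^2+ne^{y_B+\ell}N_B^-\mu_B^2\}
 \leq cN_B^-\mu_B+\frac{\Vert Z_Bb_B\Vert^2}{(N_B^-)^2}.
\]
The inequality
$\Vert\hat b_B-b_B\Vert^2\geq2(b_B-\hat b_B)^\tsp\psi-\Vert\psi\Vert^2$ now gives
\[
 \E(\Vert\hat b_B-b_B\Vert^2\mid X)\geq
 \E\{cN_B^-\mu_B-\Vert Z_Bb_B\Vert^2/(N_B^-)^2\mid X\}.
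\]
Multiply by $e^{y_B}\leq\kappa$ and note that
$e^{y_B}cN_B^-\mu_B\geq e^{-\ell}F(e^{y_B}\mu_B,N_B^-/n)$. Summing over $B$ and
using \eqref{eq:score} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r=\rho/\sqrt s$, so that $2A/t=r^2/\delta^2$. Since $\coth t\leq1+1/t$,
\begin{equation}\label{eq:size}
 \rho^2/M_*\leq1+A+r/\delta .
\end{equation}
With conditions (ii) and (iii), this gives $\rho^2p/n=o(M_*)$.

We begin with the upper bound. If $\rho^2<1/n$, then $M_*\sim\rho^2$ by
\eqref{eq:size}, and the estimator $0$ suffices. Otherwise \eqref{eq:size} gives
$1/M_*=O(n)$. Let $k'=\lceil\epsilon k\rceil$, and append to each $X_i$
independent, centered normal variables with variances $\lambda_1e^{jg}$ and
$\lambda_ke^{-jg}$, $j=1,\dots,k'$. For small $\epsilon$, the enlarged data
follow \eqref{eq:model} with $k+2k'$ spikes and the same $g$, and satisfy
(i)--(iii) with $2\kappa$ in place of $\kappa$. All relevant components are now
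interior. Theorem \ref{thm:upper}, followed by Lemma \ref{lem:extremal} with
$D=(k+2k')g$, bounds the risk of $\tilde\beta$ in the enlarged problem by
$\{1+C\epsilon+o(1)\}M_*$. Dropping the added coordinates does not increase the
loss, because the enlarged covariance matrix is block diagonal. Averaging over
the simulated variables does not increase the risk, by convexity. Letting
$\epsilon\to0$ gives $\limsup M(s,\rho)/M_*\leq1$.

For the lower bound we may pass to subsequences. We first reduce to bounded $t$.
If $t\to\infty$, replace $s$ by a smaller value for which $t\to t_0$; this is
possible for any $t_0>0$ since $t/s\to0$. The replacement does not increase
$M(s,\rho)$, and it multiplies $M_*$ by at least $\sqrt{\tanh t_0}+o(1)$, which
is close to one for large $t_0$. So assume $t$ is bounded. Then $s=o(k)$, and
$m=\lceil k/s\rceil$ satisfies $sm/k\to1$.

Let $j_0$ be uniform on $\{1,\dots,m\}$ and
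$J=\{j\leq k:j\equiv j_0\pmod m\}$, so that $|J|\leq s$. Let $\alpha_j=\pm r$
with independent symmetric signs for $j\in J$, and $\alpha_j=0$ otherwise. Then
$\Vert\alpha\Vert\leq\rho$ and $\E\gamma\gamma^\tsp\preceq(\rho^2/k)I_p$. Let
$q_\epsilon(x)$ be the sum defining $q(x)$ in \eqref{eq:integral}, restricted to
$|x-x_j|\leq\epsilon$. We claim that, uniformly in $x\in I_\epsilon$,
\begin{equation}\label{eq:average}
 \E F\{q_\epsilon(x),1\}\geq\{1-o(1)\}\,nM_*/k .
\end{equation}
To see this, let
$\bar q(x)=\sum_{l\in\mathbb Z}r^2/\{(x-x_{j_0}+lmg)^2+\delta^2\}$. The
derivative of $\log F(\bar q,1)$ is at most $1/\delta$ in absolute value, and
$g/\delta\to0$. Thus the average of $F\{\bar q(x),1\}$ over $j_0$ is asymptotic
to its mean over a period. By the equality case of Lemma \ref{lem:extremal},
with $D=smg\sim kg$, that mean is asymptotic to $nM_*/k$. Moreover,
\[
 \E\{\bar q(x)-q_\epsilon(x)\}\leq C_\epsilon r^2/(mg)\leq C_\epsilon\rho^2
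 =o(nM_*/k).
\]
Since $F(\cdot,1)$ is $1$-Lipschitz, \eqref{eq:average} follows.

Suppose first that $r/\delta\to\infty$. For each value of $\alpha$, apply
Theorem \ref{thm:fixed} with
$w_{ij}=e^{-2\epsilon}/\{(x_i-x_j)^2+\delta^2\}$ if $j\leq k$ and
$|x_i-x_j|\leq\epsilon$, and $w_{ij}=0$ otherwise. These weights are admissible
because $|e^x-1|\leq e^\epsilon|x|$ for $|x|\leq\epsilon$. We have
$q_j=e^{-2\epsilon}q_\epsilon(x_j)$ for $j\leq k$ not in $J$. Also
$q_j\geq r^2w_{ij}$, and hence
\[
 T\leq\frac1n\sum_{l\neq0}\frac1{l^2g^2+r^2}\leq\frac\delta r\to0 .
\]
Average over $j_0$ and use \eqref{eq:average}. Omitting the indices in $J$ costs
at most $s/n$, so
\[
 M(s,\rho)\geq\{1-C\epsilon-o(1)\}M_*-s/n .
\]
By \eqref{eq:size}, $s/(nM_*)\leq1/(nr^2)+s/k+1/(nr\delta)\to0$.

Suppose instead that $r/\delta$ is bounded. Then $A$ is bounded, so
$\rho^2=O(M_*)$. Apply Lemma \ref{lem:block} with $\ell=\epsilon\delta$ and a
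maximal family of adjacent intervals in $I_{2\epsilon}$. There are at least
$(1-C\epsilon)kg/\ell$ of them, and the subtracted term is at most
$\{C\epsilon+o(1)\}\rho^2$. Monotonicity and homogeneity of $F$ give
$F(a',b')\geq F(a,b)(1-|a'/a-1|-|b'/b-1|)$. Using Lemma \ref{lem:mass} and
$\ell/g\to\infty$, we get
\[
 \E[F\{e^{y_B}\mu_B,(N_B-1)_+/n\}\mid\alpha]
 \geq\{1-C\epsilon-o(1)\}\frac\ell{ng}F(\pi e^{y_B}d_B/\delta,1).
\]
Keeping only the terms of $d_B$ with $|x_j-h(y_B)|\leq\epsilon$ shows that
$\pi e^{y_B}d_B/\delta\geq\{1-C\epsilon-o(1)\}q_\epsilon\{h(y_B)\}$. For large
$n$, $h(y_B)\in I_\epsilon$. Summing over $B$ and using \eqref{eq:average},
\[
 M(s,\rho)\geq\{1-C\epsilon-o(1)\}M_*-\{C\epsilon+o(1)\}\rho^2 .
\]
In both cases, letting $\epsilon\to0$ gives $\liminf M(s,\rho)/M_*\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (a) holds because $t$ is of order $sk/n$, and so tends to infinity for both
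$s$ and $k$. For (b), $M_*=o(\rho^2)$ if and only if $A\max\{1,1/t\}\to\infty$,
which is the stated condition.

For (c), let $s=1$. Then $t\to0$, $2A\coth t\sim\rho^2/\delta^2$, and
$A^2=O(\rho^4/\delta^2)$ with $\rho\to0$. This gives the formula for
$M(1,\rho)$, which is also a lower bound for the $L_1$ ball. If
$\Vert\alpha\Vert_1\leq\rho$, then subadditivity of $F(\cdot,1)$ gives
\[
 \mathcal I(\alpha)\leq\frac\delta\pi\sum_j\int_\R
 \frac{\alpha_j^2\dd x}{x^2+\delta^2+\alpha_j^2}
 =\sum_j\frac{\alpha_j^2\delta}{\sqrt{\alpha_j^2+\delta^2}}
 \leq\frac{\rho^2\delta}{\sqrt{\rho^2+\delta^2}}.
\]
The upper bound follows as in the proof of Theorem \ref{thm:main}, with this
inequality in place of Lemma \ref{lem:extremal}.
\end{proof}

\end{document}
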